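# A Short Proof of the Eigenvalue and Eigenvector Rates for the Martingale Difference Divergence Matrix of a Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article gives a short proof of the main theorem of Lee and Shao (2018) on the sample cumulative martingale difference divergence matrix (MDDM). The dimension and the number of lags are fixed, and the positive population eigenvalues are distinct. The series is strictly stationary, with $\sum_h\beta(h)^{1-2/r}<\infty$ and a finite moment of order $3r/2$ for some $r>2$. We show that the positive eigenvalues and their eigenvectors are estimated at rate $n^{-1/2}$, and the zero eigenvalues at rate $n^{-1}$. The proof writes the cumulative MDDM as $A^*A$, where $A$ is a covariance with values in a Hilbert space, and obtains all three rates from one variance bound. It uses no U-statistics, limit theorems, or eigenvalue expansions. It also removes the $m$-dependence assumption from the result on zero eigenvalues.

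## 1. Introduction

A basic task in multivariate time series analysis is to separate the linear combinations that can be predicted from those that cannot. Bathia, Yao, and Ziegelmann (2010) and Lam and Yao (2012) do this through the eigen-analysis of a matrix built from autocovariances. To capture nonlinear dependence in the conditional mean, Lee and Shao (2018) replaced that matrix by the cumulative MDDM $\Gamma$, which extends the martingale difference divergence of Shao and Zhang (2014).

Their main result, Theorem 2, has two parts with separate hypotheses. Under $\beta$-mixing, the positive eigenvalues of $\Gamma$ and their eigenvectors are estimated with error $O_p(n^{-1/2})$. Under $m$-dependence, the estimates of the zero eigenvalues are $O_p(n^{-1})$. Both parts assume distinct positive eigenvalues and at least six moments.

In this article, we derive both parts at once, under a condition that is implied by either hypothesis. The sample matrix $\hat\Gamma$ is a double sum over time, and a root-$n$ bound on $\hat\Gamma-\Gamma$ does not by itself give the rate $n^{-1}$. Both difficulties disappear when we factor $\Gamma=A^*A$ and $\hat\Gamma=\hat A^*\hat A$. The factor $\hat A$ is an ordinary sample covariance, so a variance calculation gives $\|\hat A-A\|=O_p(n^{-1/2})$. The max–min formula then gives

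$$
\Big|\sqrt{\hat\lambda_j}-\sqrt{\lambda_j}\Big|\le\|\hat A-A\|\qquad\text{for every }j,
$$

and this inequality contains both eigenvalue rates. The ingredients are classical, and their sources are given in Section 4.3.

Section 2 recalls the definitions and Section 3 gives the factorization. Section 4 states the rates and discusses the conditions and earlier work, and Section 5 concludes. All proofs are in the supplementary materials at the end of the article. The complete proof of the theorem is Sections S.1–S.3.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is a Hilbert space or operator norm. For a random element $X$, we write $\|X\|_r=(E\|X\|^r)^{1/r}$. A star denotes the adjoint, and $\mathrm i=\sqrt{-1}$.

## 2. Review of the Martingale Difference Divergence Matrix

Define a measure $\nu$ on $\mathbb R^q$ by

$$
\nu(d\omega)=\frac{d\omega}{c_q|\omega|^{1+q}},\qquad c_q=\int_{\mathbb R^q}\frac{1-\cos\omega_1}{|\omega|^{1+q}}\,d\omega<\infty .
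$$

This is the weight of Székely, Rizzo, and Bakirov (2007); the closed form of $c_q$ is not needed. By rotation and rescaling,

$$
\int(1-\cos\omega^Tu)\,\nu(d\omega)=|u|,\qquad u\in\mathbb R^q. \tag{1}
$$

**Definition 1.** Let $V\in\mathbb R^p$ and $U\in\mathbb R^q$ have finite second moments, and put $G(\omega)=E[(V-EV)e^{\mathrm i\omega^TU}]$. Then

$$
\mathrm{MDDM}(V|U)=\int G(\omega)G(\omega)^*\,\nu(d\omega).
$$

For observations $(V_t,U_t)_{t=1}^N$ with $\bar V=N^{-1}\sum_tV_t$, the sample version is

$$
\mathrm{MDDM}_N(V|U)=-\frac1{N^2}\sum_{t,l=1}^N(V_t-\bar V)(V_l-\bar V)^T|U_t-U_l|.
$$

**Definition 2.** Let $Y_t\in\mathbb R^p$ be strictly stationary with finite second moments, and fix $k_0\ge1$. The cumulative MDDM and its estimate from $Y_1,\dots,Y_n$ are

$$
\Gamma=\sum_{k=1}^{k_0}\mathrm{MDDM}(Y_t|Y_{t-k}),\qquad
\hat\Gamma=\sum_{k=1}^{k_0}\mathrm{MDDM}_{n-k}(Y_t|Y_{t-k}),
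$$

where the $k$th sample term uses the pairs $(Y_t,Y_{t-k})$, $k<t\le n$.

## 3. Factorization of the MDDM

Let $H$ consist of the complex functions $f\in L^2(\nu)$ with $f(-\omega)=\overline{f(\omega)}$. Since $\nu$ is symmetric, $\langle f,g\rangle=\int f\bar g\,d\nu$ is real on $H$, and $H$ is a real separable Hilbert space. Define $\phi:\mathbb R^q\to H$ by

$$
\phi(u)(\omega)=e^{\mathrm i\omega^Tu}-1 .
$$

By (1), $\|\phi(u)-\phi(v)\|^2=2|u-v|$, so $\phi$ is continuous. Since $\phi(0)=0$, polarization gives

$$
\|\phi(u)\|^2=2|u|,\qquad \langle\phi(u),\phi(v)\rangle=|u|+|v|-|u-v|. \tag{2}
$$

**Lemma 1.** In the setting of Definition 1, define linear maps $B,\hat B:\mathbb R^p\to H$ by

$$
Ba=E\big[a^T(V-EV)\,\phi(U)\big],\qquad \hat Ba=\frac1N\sum_{t=1}^Na^T(V_t-\bar V)\,\phi(U_t).
$$

Then $\mathrm{MDDM}(V|U)=B^*B$ and $\mathrm{MDDM}_N(V|U)=\hat B^*\hat B$.

Let $A_k,\hat A_k$ be these maps for the pair $(Y_t,Y_{t-k})$. Stack them as $Aa=(A_1a,\dots,A_{k_0}a)\in H^{k_0}$, and define $\hat A$ in the same way. Lemma 1 gives

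$$
\Gamma=A^*A,\qquad\hat\Gamma=\hat A^*\hat A. \tag{3}
$$

## 4. Rates of Convergence

### 4.1. Eigenvalues and Eigenvectors

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $\gamma_j$. Define $\hat\lambda_j,\hat\gamma_j$ from $\hat\Gamma$ in the same way, with signs chosen so that $\hat\gamma_j^T\gamma_j\ge0$.

For $h\ge1$, the mixing coefficient $\beta(h)$ is the supremum over $t$ of the total variation distance between the joint law of $(Y_l)_{l\le t}$ and $(Y_l)_{l\ge t+h}$ and the product of their laws. We put $\beta(h)=1$ for $h\le0$.

The conditions of Lee and Shao are the following (see Remark 2 on the form of (C2)).

**(C1)** $\lambda_1>\dots>\lambda_s>0=\lambda_{s+1}=\dots=\lambda_p$.

**(C2)** For some $0<\delta'<\delta$, $E|Y_t|^{6+3\delta}<\infty$ and $\beta(h)=O(h^{-(2+\delta')/\delta'})$.

**(C2′)** The series is $m$-dependent and $E|Y_t|^6<\infty$.

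We replace the last two by a single condition.

**(C3)** For some $r>2$, $\sum_{h\ge1}\beta(h)^{1-2/r}<\infty$ and $E|Y_t|^{3r/2}<\infty$.

Condition (C2) implies (C3) with $r=2+\delta$, because $\frac{2+\delta'}{\delta'}\cdot\frac{\delta}{2+\delta}>1$. Condition (C2′) implies (C3) with $r=4$, because $\beta(h)=0$ for $h>m$.

Mixing enters only through the following variance bound.

**Lemma 2.** Let $r>2$ and $\sum_{h\ge1}\beta(h)^{1-2/r}<\infty$. Let $X_t=f(Y_t,\dots,Y_{t-k})$, where $f$ is a measurable map into a real separable Hilbert space and $\|X_t\|_r<\infty$. The average $\bar X$ of $N$ consecutive terms satisfies

$$
E\|\bar X-EX_t\|^2\le C\|X_t\|_r^2/N,
$$

where $C$ depends only on $k$, $r$, and the mixing coefficients.

**Theorem 1.** Let $Y_t$ be strictly stationary, with $p$ and $k_0$ fixed. Assume (C1) and (C3). Then, as $n\to\infty$,

(i) $\hat\lambda_j-\lambda_j=O_p(n^{-1/2})$ and $|\hat\gamma_j-\gamma_j|=O_p(n^{-1/2})$ for $1\le j\le s$;

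(ii) $\hat\lambda_j=O_p(n^{-1})$ for $s<j\le p$.

Theorem 2 of Lee and Shao asserts (i) under (C1) and (C2), and (ii) under (C1) and (C2′). It is therefore a special case. Theorem 1 shows in addition that (ii) holds under (C1) and (C2), and that half the moment order in (C2) is enough.

**Remark 1.** The same proof covers their joint matrix $\mathrm{MDDM}(Y_t|U_t)$ with $U_t=(Y_{t-1}^T,\dots,Y_{t-k_0}^T)^T$. One applies Lemma 1 once, with $q=pk_0$, and imposes (C1) on that matrix.

### 4.2. Moment and Mixing Conditions

This subsection is not used in the proof of Theorem 1. A truncation lowers the moment order in part (i) further.

**Proposition 1.** Part (i) of Theorem 1 remains true if the moment condition in (C3) is weakened to $E|Y_t|^r<\infty$.

Thus $2+\delta$ moments suffice for (i) at the mixing rate in (C2). On the other hand, an arbitrary polynomial mixing rate is not enough, even for a bounded series.

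**Example 1.** Let $L_t$, $t\in\mathbb Z$, be iid nonnegative integers with $P(L_t>j)=(j+3)^{-2}$ for $j\ge0$, and put

$$
Y_t=1\{L_{t-j}\le j\text{ for all }j\ge0\}.
$$

Then $\beta(h)\le2/h$, and (C1) holds with $p=s=k_0=1$, but $\hat\lambda_1-\lambda_1$ is not $O_p(n^{-1/2})$. Centering $Y_t$ changes none of these facts.

**Remark 2.** The copy of Lee and Shao (2018) available to us has corrupted formulas. In it, (C2) appears to have moment order $6+\delta$ and rate $\beta(h)=O(h^{-\delta'/2})$. This rate cannot be the intended one, since Example 1 would refute (i) for every $\delta'\le2$. We have stated (C2) in the form used by Lee and Li (2025, Assumption 1).

The reading of the moment order does not affect the conclusion, since Proposition 1 covers $6+\delta$ as well as $6+3\delta$. Taking $r=6+\delta$, it also gives (i) at the rate $h^{-\delta'/2}$ whenever $\delta'(4+\delta)>2(6+\delta)$, and in particular whenever $\delta'\ge3$. We make no claim at that rate for the remaining values of $\delta'$.

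### 4.3. Related Work

The embedding (2) goes back to Schoenberg (1938), and Lyons (2013) made it a standard tool for distance covariance. Lee and Zhang (2026) use it for the scalar martingale difference divergence with independent data. For time series, related representations are studied by Davis et al. (2018) and Mollenhauer et al. (2022).

The closest work we know is Diz-Castro, Febrero-Bande, and González-Manteiga (2026). Their Theorem 2 gives limit laws, at scales $n^{-1}$ and $n^{-1/2}$, for the squared Hilbert–Schmidt norm of a sample kernel cross-covariance. With suitable kernels this is the trace of a sample MDDM, and their conditions then correspond to (C3). That theorem rests on the Hilbert space central limit theorem of Dehling, Sharipov, and Wendler (2015), and does not address individual eigenvalues or eigenvectors. Our bound on $\hat A-A$ could also be deduced from that limit theorem. Here it comes from one application of Hölder's inequality, which is the argument of Yoshihara (1976, Lemma 1) applied to an inner product.

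That a product structure speeds up the estimation of zero eigenvalues is known from Bathia, Yao, and Ziegelmann (2010) and Lam and Yao (2012). See also Eaton and Tyler (1994) on singular values of estimated matrices. Inequality (5) below is Weyl's inequality for singular values, and the eigenvector step is the simplest case of Davis and Kahan (1970). What we add is the reduction of the whole MDDM theorem to these elementary facts, and the weaker conditions that result.

We have not had access to the supplement containing Lee and Shao's proof, so we do not compare with it line by line. They describe the sample MDDM as a V-statistic, and (C2) is the condition of Yoshihara's U-statistic theory for a kernel of cubic growth. That route involves expanding the sample means, removing diagonal terms, and bounding the components of a Hoeffding decomposition. It then needs a separate second-order argument for (ii). None of these steps occurs here.

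## 5. Summary and Conclusion

The square roots of the eigenvalues of the sample cumulative MDDM are the singular values of a sample covariance. Under (C3), they are therefore root-$n$ consistent, whether or not their limits vanish, and squaring gives the two eigenvalue rates. Our results concern fixed $p$ and $k_0$. We do not treat growing dimension or the consistency of the ratio-based estimator of $s$.

## Supplementary Materials

### S.1. Proof of Lemma 1

The expectation defining $B$ exists by (2) and the Cauchy–Schwarz inequality. Centering $V$ cancels the constant $-1$ in $\phi$, so by Fubini's theorem $Ba$ is the function $a^TG$. Hence $\langle Ba,Bb\rangle=a^T\mathrm{MDDM}(V|U)\,b$ for all $a,b\in\mathbb R^p$.

For the sample version, (2) gives

$$
\hat B^*\hat B=\frac1{N^2}\sum_{t,l}(V_t-\bar V)(V_l-\bar V)^T\big(|U_t|+|U_l|-|U_t-U_l|\big).
$$

The terms in $|U_t|$ and $|U_l|$ vanish because $\sum_t(V_t-\bar V)=0$. ∎

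### S.2. Proof of Lemma 2

Centering at most doubles $\|X_t\|_r$, so assume $EX_t=0$. For $h\ge0$, let $P$ be the law of $(X_t,X_{t+h})$ and $Q$ the product of its marginals. Then $\int\langle x,y\rangle\,dQ=0$. The measure $|P-Q|$ is bounded by $P+Q$ and has mass at most $2\beta(h-k)$. By the Hölder and Cauchy–Schwarz inequalities,

$$
\begin{aligned}
|E\langle X_t,X_{t+h}\rangle|
&\le\int\|x\|\|y\|\,d|P-Q|\\
&\le\{2\beta(h-k)\}^{1-2/r}\Big\{\int(\|x\|\|y\|)^{r/2}\,d(P+Q)\Big\}^{2/r}\\
&\le2\beta(h-k)^{1-2/r}\|X_t\|_r^2 .
\end{aligned}
$$

Expanding the square gives $E\|\bar X\|^2\le4N^{-1}\|X_t\|_r^2\sum_{h\ge0}\beta(h-k)^{1-2/r}$. ∎

### S.3. Proof of Theorem 1

*Step 1: the factor.* Fix a lag $k$ and $a\in\mathbb R^p$. Put $\xi_t=a^T(Y_t-EY_t)$, $\phi_t=\phi(Y_{t-k})$, and $X_t=\xi_t\phi_t$. With bars denoting averages over $k<t\le n$,

$$
(\hat A_k-A_k)a=(\bar X-EX_t)-\bar\xi\,\bar\phi. \tag{4}
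$$

By (2), $\|X_t\|=\sqrt2\,|\xi_t|\,|Y_{t-k}|^{1/2}$. This has a finite $r$th moment by Hölder's inequality and (C3). Lemma 2 shows that $\bar X-EX_t$ and $\bar\xi$ are $O_p(n^{-1/2})$, while $E\|\bar\phi\|\le E\|\phi_t\|<\infty$. Applying this to the $k_0$ lags and the $p$ coordinate vectors gives

$$
\Delta:=\|\hat A-A\|=O_p(n^{-1/2}).
$$

*Step 2: the eigenvalues.* By (3) and the Courant–Fischer formula,

$$
\sqrt{\lambda_j}=\max_{\dim S=j}\ \min_{a\in S,\,|a|=1}\|Aa\|,
$$

where $S$ ranges over subspaces of $\mathbb R^p$. The same formula holds for $\hat\lambda_j$ and $\hat A$. On unit vectors, $\|\hat Aa\|$ and $\|Aa\|$ differ by at most $\Delta$. Therefore

$$
\Big|\sqrt{\hat\lambda_j}-\sqrt{\lambda_j}\Big|\le\Delta, \tag{5}
$$

and so $|\hat\lambda_j-\lambda_j|\le2\sqrt{\lambda_j}\,\Delta+\Delta^2$. This is $O_p(n^{-1/2})$ for every $j$, and $O_p(n^{-1})$ when $\lambda_j=0$.

*Step 3: the eigenvectors.* By (3), $\|\hat\Gamma-\Gamma\|\le2\|A\|\Delta+\Delta^2=O_p(n^{-1/2})$. Fix $j\le s$. By (C1), there is $g>0$ with $|\lambda_l-\lambda_j|\ge g$ for all $l\ne j$. Write $\hat\gamma_j=c\gamma_j+w$, where $0\le c\le1$ and $w\perp\gamma_j$. Then

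$$
g|w|\le|(\Gamma-\lambda_jI)\hat\gamma_j|
=|(\Gamma-\hat\Gamma)\hat\gamma_j+(\hat\lambda_j-\lambda_j)\hat\gamma_j|=O_p(n^{-1/2}).
$$

Finally, $|\hat\gamma_j-\gamma_j|^2=2(1-c)\le2(1-c^2)=2|w|^2$. ∎

### S.4. Proofs for Section 4.2

*Proof of Proposition 1.* Keep the notation of Step 1 and put $D=\hat A_k-A_k$. For $a,b\in\mathbb R^p$,

$$
a^T(\hat A_k^*\hat A_k-A_k^*A_k)b=\langle Da,A_kb\rangle+\langle A_ka,Db\rangle+\langle Da,Db\rangle. \tag{6}
$$

The term $\bar\xi\bar\phi$ in (4) is still $O_p(n^{-1/2})$.

By (2), $0\le\langle\phi(u),\phi(v)\rangle\le2|v|$. Since $Y_t$ has second moments, the function $u\mapsto\langle\phi(u),A_kb\rangle$ is therefore bounded. Hence $\langle X_t,A_kb\rangle$ has a finite $r$th moment. By (4) and Lemma 2, the first term of (6) is $O_p(n^{-1/2})$, and by symmetry so is the second.

For the third term, write $X_t=X_t'+X_t''$ with $X_t'=X_t1\{|Y_{t-k}|\le\sqrt n\}$. Then

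$$
\|X_t'\|_r\le\sqrt2\,n^{1/4}\|\xi_t\|_r,\qquad E\|X_t''\|\le\sqrt2\,n^{-1/4}E\big(|\xi_t||Y_{t-k}|\big).
$$

Lemma 2 for $X_t'$ and Markov's inequality for $X_t''$ give $\|Da\|=O_p(n^{-1/4})$, and likewise for $Db$.

Thus $\|\hat\Gamma-\Gamma\|=O_p(n^{-1/2})$. The Courant–Fischer formula gives $|\hat\lambda_j-\lambda_j|\le\|\hat\Gamma-\Gamma\|$, and the rest of Step 3 is unchanged. ∎

*Verification of Example 1.* Replace $(L_t)_{t\le0}$ by an independent copy. The resulting future $(Y_t)_{t\ge h}$ is independent of the original past. It differs from the original future with probability at most $2\sum_{j\ge h}(j+3)^{-2}$. Hence $\beta(h)\le2/h$.

We have $EY_t=\prod_{j\ge3}(1-j^{-2})=2/3$ and $Y_tY_{t-1}=Y_{t-1}1\{L_t=0\}$. The variables $Y_{t-1}(1\{L_t=0\}-8/9)$ are bounded martingale differences. Since $\phi(Y_{t-1})=Y_{t-1}\phi(1)$, Lemma 1 shows that $\lambda_1$ and $\hat\lambda_1$ are twice the squares of the population and sample lag-one covariances. With $F(x)=2(8x/9-x^2)^2$, it follows that

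$$
\lambda_1=F(2/3)>0,\qquad\hat\lambda_1=F(\bar Y)+O_p(n^{-1/2}).
$$

Suppose $\hat\lambda_1-\lambda_1=O_p(n^{-1/2})$. Since $\bar Y\to2/3$ by ergodicity and $F'(2/3)\ne0$, the sequence $\sqrt n(\bar Y-2/3)$ is tight. Let $\tau_l$ be the $l$th positive time with $Y_t=1$. The identity $\{\tau_l\le n\}=\{Y_1+\dots+Y_n\ge l\}$ shows that $(\tau_l-3l/2)/\sqrt l$ is tight as well.

After the stopping time $\tau_l$, the series is a fixed function of $L_{\tau_l+1},L_{\tau_l+2},\dots$. The gaps $T_l=\tau_{l+1}-\tau_l$ are therefore iid. They have infinite variance, because $T_l>L_{\tau_l+1}$ and $EL_t^2=\infty$.

Let $\psi$ be their characteristic function. Tightness gives a $\theta>0$ with $|\psi(\theta/\sqrt l)|^{2l}\ge1/2$ for all $l$. Hence

$$
l\,E\big[1-\cos\{\theta(T_1-T_2)/\sqrt l\}\big]\le\log2 .
$$

Fatou's lemma now gives $E(T_1-T_2)^2<\infty$, a contradiction. ∎

## References

Bathia, N., Yao, Q., and Ziegelmann, F. (2010), "Identifying the Finite Dimensionality of Curve Time Series," *The Annals of Statistics*, 38, 3352–3386.

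Davis, C., and Kahan, W. M. (1970), "The Rotation of Eigenvectors by a Perturbation. III," *SIAM Journal on Numerical Analysis*, 7, 1–46.

Davis, R. A., Matsui, M., Mikosch, T., and Wan, P. (2018), "Applications of Distance Correlation to Time Series," *Bernoulli*, 24, 3087–3116.

Dehling, H., Sharipov, O. Sh., and Wendler, M. (2015), "Bootstrap for Dependent Hilbert Space-Valued Random Variables with Application to von Mises Statistics," *Journal of Multivariate Analysis*, 133, 200–215.

Diz-Castro, D., Febrero-Bande, M., and González-Manteiga, W. (2026), "Kernel-Based Independence and Mean Independence Tests for Weakly Dependent Data," arXiv:2604.28104.

Eaton, M. L., and Tyler, D. E. (1994), "The Asymptotic Distribution of Singular Values with Applications to Canonical Correlations and Correspondence Analysis," *Journal of Multivariate Analysis*, 50, 238–264.

Lam, C., and Yao, Q. (2012), "Factor Modeling for High-Dimensional Time Series: Inference for the Number of Factors," *The Annals of Statistics*, 40, 694–726.

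Lee, C. E., and Li, Z. (2025), "Mean Independent Component Analysis for Multivariate Time Series," arXiv:2504.12496.

Lee, C. E., and Shao, X. (2018), "Martingale Difference Divergence Matrix and Its Application to Dimension Reduction for Stationary Multivariate Time Series," *Journal of the American Statistical Association*, 113, 216–229.

Lee, C. E., and Zhang, X. (2026), "Testing Conditional Mean Independence," arXiv:2611.16227.

Lyons, R. (2013), "Distance Covariance in Metric Spaces," *The Annals of Probability*, 41, 3284–3305.

Mollenhauer, M., Klus, S., Schütte, C., and Koltai, P. (2022), "Kernel Autocovariance Operators of Stationary Processes: Estimation and Convergence," *Journal of Machine Learning Research*, 23; arXiv:2004.00891.

Schoenberg, I. J. (1938), "Metric Spaces and Positive Definite Functions," *Transactions of the American Mathematical Society*, 44, 522–536.

Shao, X., and Zhang, J. (2014), "Martingale Difference Correlation and Its Use in High-Dimensional Variable Screening," *Journal of the American Statistical Association*, 109, 1302–1318.

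Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007), "Measuring and Testing Dependence by Correlation of Distances," *The Annals of Statistics*, 35, 2769–2794.

Yoshihara, K. (1976), "Limiting Behavior of U-Statistics for Stationary, Absolutely Regular Processes," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 35, 237–252.
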